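# CONTINUOUS STEP LENGTH RULES GIVE NO DIMENSION-FREE WORST-CASE GAIN: LQP METHODS AND GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study what can be gained by choosing step lengths adaptively. Fix the number $N$ of iterations and a class of problems closed under weighted direct sums, such as the monotone $L$-Lipschitz complementarity problems of all dimensions. We prove that one prescribed schedule is at least as good, in the worst case, as every rule that chooses the step lengths continuously from the same bounded intervals. For logarithmic-quadratic proximal and extragradient schemes with bounded nonnegative step lengths, we deduce that every continuous rule has a worst-case residual of order at least $N^{-1/2}(\log N)^{-9/2}$, however large the bound is. For gradient descent on smooth convex functions, boundedness is not needed, and a known lower bound for prescribed steps then shows that no continuous rule beats the silver rate.

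**Keywords.** Nonlinear complementarity problems; Prediction-correction methods; Adaptive step lengths; Worst-case complexity.

## 1. INTRODUCTION

Let $F$ map $\mathbb R^n$ into itself. The nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Many methods for (1.1) consist of a prediction and a correction. The extragradient method of Korpelevich [17] uses constant step lengths. In projection and contraction methods [13], the length of the correction is computed from the operator values at hand. This device was combined with the logarithmic-quadratic proximal (LQP) method [2] in [5, 14].

Let $P$ be the projection onto $\mathbb R^n_+$, and let $\rho,\tau,\mu,\eta\in(0,1)$. After a constant is absorbed into the step lengths, the method of Bnouhachem and Qin [6] reads

$$\tilde x^k=\rho x^k+(1-\rho)P[x^k-\beta_kF(x^k)],\qquad x^{k+1}=\tau x^k+(1-\tau)P[x^k-b_kF(\tilde x^k)]. \tag{1.2}$$

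With $\xi^k=\beta_k(F(\tilde x^k)-F(x^k))$, the predictor has to satisfy only

$$(1+\mu)\,|\langle x^k-\tilde x^k,\xi^k\rangle|\le\eta\|x^k-\tilde x^k\|^2. \tag{1.3}$$

The correction uses an enlarged relaxation factor $\gamma_k$ in the formula

$$b_k=\gamma_k\beta_k\frac{\varphi_k}{\|d^k\|^2},\qquad d^k=x^k-\tilde x^k+\xi^k,\qquad \varphi_k=\frac{\|x^k-\tilde x^k\|^2}{1+\mu}+\langle x^k-\tilde x^k,\xi^k\rangle. \tag{1.4}$$

Behind this line of work lies the question of how much a better step length rule can achieve.

For monotone Lipschitz $F$, constant steps give a residual of order $N^{-1/2}$ after $N$ iterations [7, 12]. Methods that also return to the starting point attain the order $N^{-1}$ [8, 22]. Criterion (1.3) puts no restriction on $\beta_k$ when $F$ is affine and skew-symmetric, and long steps do help there. Wu, Zheng, Cai and Luo [21] came close to the order $N^{-1}$ on unconstrained biaffine problems by step lengths alone. They asked whether such acceleration extends to general monotone problems.

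A parallel question concerns gradient descent. The silver schedule of Altschuler and Parrilo [1] has the rate $N^{-\log_2(1+\sqrt2)}$, and Jeong and Hong [15] showed that no prescribed schedule is of better order. A lower bound of this kind builds its hard problem from the step lengths. It says nothing directly about an adaptive rule, which would take different steps on that problem.

Adaptation is known to give no worst-case gain in several special situations. These include linear approximation problems [3], exact line and subspace searches [9, 11], and smooth convex minimization with unrestricted search directions [10]. We know of no earlier result for general nonlinear rules within a given scheme.

In this paper, we prove such a result. Theorem 3.1 applies to a fixed number of iterations, bounded parameters, and any class closed under weighted direct sums. It states that the best prescribed schedule is at least as good in the worst case as every continuous rule. No constant factor is lost, and the rule may use additional evaluations or even the solution itself. The proof uses a fixed point theorem to find a problem on which the rule chooses exactly the steps for which that problem is hard.

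Theorem 3.2 then answers the question of [21] negatively, up to a logarithmic factor, for bounded nonnegative steps that are prescribed or continuously adaptive. Corollary 4.1 extends the lower bound of [15] to continuous rules.

Two ideas are borrowed. The convexity produced by direct sums is implicit in performance estimation [20]. The plan of multiplying the effects of selected long steps comes from lower bounds for gradient descent [18].

## 2. PRELIMINARIES

This section collects the definitions and three auxiliary facts. We write $t_+=\max\{t,0\}$ and $[t]_0^\kappa=\min\{t_+,\kappa\}$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 2.1.** A *problem* $I$ consists of a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, a starting point $x^0$, and a solution $x^*$, either of (1.1) or of the equation $F(x)=0$. Let $I_i=(F_i,x_i^0,x_i^*)$ be finitely many problems of the same kind, and let $w$ be a positive probability vector. Their *mixture* $I_w$ is the problem on the product space given by

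$$F_w(x)=\big(\sqrt{w_i}\,F_i(x_i/\sqrt{w_i})\big)_i,\qquad x^0=(\sqrt{w_i}\,x_i^0)_i,\qquad x^*=(\sqrt{w_i}\,x_i^*)_i.$$

Mixtures preserve monotonicity, the Lipschitz constant, the property of being a gradient, and the bound $\|x^0-x^*\|\le1$.

**Definition 2.2.** Suppose that $N$ iterations of a scheme use the scalar parameters $\theta_1,\dots,\theta_\nu$, in this order, where $\theta_j$ lies in a closed interval $K_j$. A *schedule* is a point of $K=K_1\times\dots\times K_\nu$. An *error measure* is a function $\mathcal E(I,\theta)\ge0$ that is continuous in $\theta\in K$ and satisfies

$$\mathcal E(I_w,\theta)\ge\sum_i w_i\,\mathcal E(I_i,\theta). \tag{2.1}$$

**Definition 2.3.** Let $\mathcal C$ be a class of problems closed under mixtures. A *rule* assigns a nonempty compact interval

$$R_j(I,\theta_1,\dots,\theta_{j-1})\subset K_j$$

to every $I\in\mathcal C$, every $j$ and every choice of the earlier parameters. A *run* on $I$ is a schedule with $\theta_j\in R_j(I,\theta_1,\dots,\theta_{j-1})$ for all $j$.

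The rule is *regular* if, for every finite list of problems in $\mathcal C$, the left endpoint of $R_j(I_w,\theta_1,\dots,\theta_{j-1})$ is lower semicontinuous in $(w,\theta)$ and the right endpoint is upper semicontinuous. A single-valued regular rule is called *continuous*. It has exactly one run on each problem.

For the schemes below, a rule is continuous whenever, in each dimension, its parameters are continuous functions of the earlier parameters, iterates and operator values.

**Lemma 2.1.** [16] *A set-valued mapping of a nonempty compact convex subset of a Euclidean space into itself has a fixed point if its graph is closed and its values are nonempty and convex.*

**Lemma 2.2.** *Let $q$ be a complex polynomial of degree at most $n$, where $n\ge1$. Then*

(i) $|q(z)|\le e^{n|z|}\max_{[-1,1]}|q|$ *for all $z\in\mathbb C$;*

(ii) $\dfrac1Q\displaystyle\sum_{j=1}^{Q}\Big|q\Big(\cos\frac{2\pi j}{Q}\Big)\Big|^2\ge\frac{|q'(0)|^2}{2n^3}$ *for every integer $Q>2n$.*

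*Proof.* Part (i) follows from the Bernstein-Walsh inequality [19, Theorem 5.5.7], because

$$|z\pm\sqrt{z^2-1}|\le|z|+\sqrt{|z|^2+1}\le e^{|z|}.$$

For (ii), write $q(\cos t)=\sum_{|l|\le n}q_le^{ilt}$. The left side of (ii) equals $\sum|q_l|^2$. Differentiation at $t=\pi/2$ gives $|q'(0)|\le\sum|l||q_l|$. Since $\sum_{|l|\le n}l^2\le2n^3$, the Cauchy-Schwarz inequality completes the proof. ∎

**Lemma 2.3.** *Let $F$ be continuous and piecewise affine. Suppose that, almost everywhere, its Jacobian $J$ is lower bidiagonal with $J_{jj}\ge0$ and $J_{j,j-1}^2\le J_{jj}J_{j-1,j-1}$. Then $F$ is monotone.*

*Proof.* With $t_j=\sqrt{J_{jj}}\,|z_j|$, we have $z^TJz\ge\sum t_j^2-\sum t_jt_{j-1}\ge0$. Integrate along generic segments and use continuity. ∎

## 3. THE ITERATIVE METHOD AND COMPLEXITY RESULTS

Fix $\rho,\tau\in[0,1)$. We consider the following scheme with parameters $\beta_k,a_k,b_k\ge0$.

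**Prediction step:**

$$\tilde x^k=\rho x^k+(1-\rho)P[x^k-\beta_kF(x^k)]. \tag{3.1}$$

**Correction step:**

$$x^{k+1}=\tau x^k+(1-\tau)P[x^k-a_kF(x^k)-b_kF(\tilde x^k)]. \tag{3.2}$$

Let $\mathcal M_L$ be the class of NCPs, in all dimensions, with $F$ monotone and $L$-Lipschitz, $x^0>0$ and $\|x^0-x^*\|\le1$. It is closed under mixtures. Accuracy is measured by the natural residual

$$r(x)=\|\min\{Lx,F(x)\}\|=L\|x-P[x-F(x)/L]\|.$$

**Remark 3.1.** The projection acts coordinatewise and is positively homogeneous. Hence, for a fixed schedule, the iterates on a mixture are

$$x^k(I_w,\theta)=\big(\sqrt{w_i}\,x^k(I_i,\theta)\big)_i.$$

It follows that $r(x^N)^2$, $\|x^N-x^*\|^2$ and $\min_{k\le N}r(x^k)^2$ are error measures. The same argument covers any scheme built from evaluations of $F$, the projection $P$, and linear combinations whose coefficients are the parameters. In particular, it covers schemes with momentum or longer memory.

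The next lemma is the key step.

**Lemma 3.1.** *Let $(I_i)$ be a finite list of problems in $\mathcal C$, and let $(U_i)$ be relatively open sets covering $K$. Let $\bar w$ be a positive probability vector, let $0<\delta<1$, and let $R^1,\dots,R^B$ be regular rules. Then there exist a probability vector $w\ge\delta\bar w$ and runs $\theta^l$ of $R^l$ on $I_w$ such that*

$$\sum_{i:\ \theta^l\in U_i}w_i\ge\frac{1-\delta}{B},\qquad l=1,\dots,B. \tag{3.3}$$

*Proof.* Choose continuous functions $\phi_i\ge0$ on $K$ with $\sum_i\phi_i=1$ and $\phi_i=0$ outside $U_i$. Let $W$ be the compact convex set of probability vectors $w\ge\delta\bar w$.

By regularity, the values of a rule are bounded on compact sets. We can therefore choose successively compact intervals $K'_j\subset K_j$ that contain the values of all the $R^l_j$ on $W\times K_1'\times\dots\times K'_{j-1}$. Put $K'=\prod_jK'_j$. On $W\times(K')^B$, define

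$$\Phi(w,\theta^1,\dots,\theta^B)=\Big\{\delta\bar w+\frac{1-\delta}{B}\sum_{l=1}^B\phi(\theta^l)\Big\}\times\prod_{l=1}^B\prod_{j=1}^\nu R^l_j(I_w,\theta^l_1,\dots,\theta^l_{j-1}).$$

This mapping sends $W\times(K')^B$ into itself. Its values are nonempty and convex, and regularity makes its graph closed. By Lemma 2.1, it has a fixed point.

At that point, each $\theta^l$ is a run of $R^l$ on $I_w$, and $w_i\ge(1-\delta)\phi_i(\theta^l)/B$. Summing over the indices with $\theta^l\in U_i$ gives (3.3). ∎

**Theorem 3.1.** *Let $\mathcal C$ be closed under mixtures, and let $\mathcal E$ be an error measure. Assume that $K$ is bounded or, more generally, that $\mathcal E(I,\cdot)$ has compact sublevel sets for some $I\in\mathcal C$. Then the minimum*

$$V=\min_{\theta\in K}\ \sup_{I\in\mathcal C}\mathcal E(I,\theta)$$

*is attained, and every regular rule $R$ satisfies*

$$\sup\{\mathcal E(I,\theta):\ I\in\mathcal C,\ \theta\text{ is a run of }R\text{ on }I\}\ \ge\ V. \tag{3.4}$$

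*Thus a prescribed schedule is optimal among all regular rules.*

*More generally, let $v<V$ and let $B$ regular rules be given. Then there is one problem in $\mathcal C$ on which each of them has a run with error at least $v/B$.*

*Proof.* The function $\sup_I\mathcal E(I,\cdot)$ is lower semicontinuous and has compact sublevel sets, so its minimum is attained.

We may assume that $v\ge0$. Choose $v'\in(v,V)$ and $\delta\in(0,1)$ with $(1-\delta)v'\ge v$. By the definition of $V$, the open sets

$$U_I=\{\theta\in K:\ \mathcal E(I,\theta)>v'\},\qquad I\in\mathcal C,$$

cover $K$. One of them has a compact complement, so finitely many of them cover $K$.

Apply Lemma 3.1 to this finite cover. By (2.1) and (3.3), each of the resulting runs satisfies

$$\mathcal E(I_w,\theta^l)\ge\sum_iw_i\,\mathcal E(I_i,\theta^l)\ge\frac{(1-\delta)v'}{B}\ge\frac vB.$$

Taking $B=1$ and letting $v$ increase to $V$ gives (3.4). ∎

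To apply this principle to (3.1)-(3.2), we need hard problems for prescribed schedules. We first work without constraints:

$$\tilde x^k=x^k-\beta_kF(x^k),\qquad x^{k+1}=x^k-a_kF(x^k)-b_kF(\tilde x^k),\qquad 0\le k<N. \tag{3.5}$$

Set

$$\alpha_k=a_k+b_k,\qquad h_k=b_k\beta_k,\qquad S=1+\sum_{k<N}(\alpha_k+h_k).$$

Since $a_k,b_k\ge0$, the following fact holds.

(D) If a component of $F$ is everywhere at most $g\ge0$, then the corresponding coordinate decreases by at most $g\alpha_k$ in iteration $k$.

The next lemma shows that a dense cluster of large values $h_k$ makes the scheme unstable.

**Lemma 3.2.** *Let $T,\Lambda\ge1$ and $2^m\ge2^{19}\Lambda S^4$. Suppose that indices $k_0<\dots<k_m$ satisfy*

$$\sum_{k=k_0}^{k_m}\alpha_k\le T,\qquad h_{k_i}\ge150T\quad(0\le i\le m).$$

*Then there are a monotone $3$-Lipschitz mapping $F$, a zero $x^*$ and a point $x^0$ with $\|x^0-x^*\|\le2$ such that (3.5) gives $\|F(x^N)\|>\Lambda$.*

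*Proof.* The assumptions imply $\beta_{k_i}\ge150$ and $T\le S$. Put

$$\varepsilon=\frac1{16S},\qquad\lambda=\frac1{32T},\qquad\kappa_i=2^i\varepsilon^2.$$

The variables are $x=(u,v_0,v_1,\dots,v_m,y)$, and $x^0=(1,0,\dots,0)$. The constants $u_*\le1$, $v_*\ge0$ and $c_i\le0$ will be chosen below. Define

$$s_0=[v_0-v_*]_0^{\kappa_0},\qquad s_i=[v_i]_0^{\kappa_i}\quad(i\ge1),$$

and

$$\begin{aligned}
F_u&=\varepsilon u,\\
F_0&=\lambda s_0-\varepsilon(u_*-u-v_0)_+,\\
F_i&=\min\big\{v_i-c_i,\ \lambda[v_i+s_{i-1}]_0^{2\kappa_i}\big\},\qquad1\le i\le m,\\
F_y&=[y]_0^{3\Lambda}-\big((c_m-v_m)_+-y\big)_+.
\end{aligned}$$

The idea is that $v_i$ drifts toward a stiff wall at $c_i$. The wall is placed so that the predictor of iteration $k_i$ runs into it. The rebound sets $v_{i+1}$ in motion at twice the speed.

*Step 1: properties of $F$.* The Jacobian is lower bidiagonal. Its diagonal entries lie in $[0,2]$ and its subdiagonal entries in $[0,1]$, so $F$ is $3$-Lipschitz.

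Each nonzero subdiagonal entry is at most the two adjacent diagonal entries:

- If $\partial_uF_0\ne0$, then it equals $\varepsilon=\partial_uF_u$, and $\partial_{v_0}F_0\ge\varepsilon$.
- If $\partial_{v_{i-1}}F_i\ne0$, then it equals $\lambda=\partial_{v_i}F_i$, and $s_{i-1}$ has slope one. This gives $\partial_{v_{i-1}}F_{i-1}\ge\lambda$. For $i\ge2$, the reason is that $0<v_{i-1}+s_{i-2}<2\kappa_{i-1}$.
- If $\partial_{v_m}F_y\ne0$, then it equals $1$ and $v_m<c_m$. Hence $\partial_{v_m}F_m=1$ and $\partial_yF_y\ge1$.

By Lemma 2.3, $F$ is monotone.

For $u=0$, the function $F_0$ has a zero $v_0\in[0,1]$. Together with $v_1=\max\{c_1,-s_0\}$ and $v_2=\dots=v_m=y=0$, this gives a zero of $F$ within distance $2$ of $x^0$.

No coordinate is influenced by later ones, so the constants can be chosen successively.

*Step 2: the choice of $u_*$ and $v_*$.* We have $u^{k+1}=(1-\alpha_k\varepsilon+h_k\varepsilon^2)u^k$. Therefore

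$$\tfrac12\le u^k\le2,\qquad u^{k+1}-u^k\le2h_k\varepsilon^2.$$

Let $u_*=\min_{k\le k_0}u^k$. Then $u^{k_0}-u_*\le2S\varepsilon^2=\varepsilon/8$.

Omit the term $\lambda s_0$ for the moment. By induction, for $k\le k_0$ we have $v_0^k\ge0$, $F_0(x^k)=0$, $\tilde v_0^k=v_0^k$, and

$$v_0^{k+1}-v_0^k=b_k\varepsilon\,(u_*-u^k+\beta_k\varepsilon u^k-v_0^k)_+\in[0,\,2h_k\varepsilon^2].$$

Set $v_*=v_0^{k_0}$, so that $v_*\le\varepsilon/8$. With this choice, the omitted term vanishes at all these points. At $k=k_0$, the last formula gives

$$v_0^{k_0+1}-v_*\ge b_{k_0}\varepsilon\Big(\frac{\beta_{k_0}\varepsilon}{2}-\frac\varepsilon4\Big)\ge\frac{h_{k_0}\varepsilon^2}{4}\ge2\kappa_0.$$

By (D), $v_0$ subsequently decreases by at most $\lambda\kappa_0T<\kappa_0$ up to iteration $k_m$. This proves the case $i=0$ of the following statement.

$(H_i)$ The function $s_i$ vanishes at $x^k$ and $\tilde x^k$ for $k\le k_0$, and $s_i(x^k)=\kappa_i$ for $k_i<k\le k_m$.

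*Step 3: the choice of $c_i$.* Assume $(H_{i-1})$, and put $\kappa=\kappa_{i-1}$ and $G_i=\lambda\kappa/2$.

For every $c_i\le0$, we have $v_i^k=\tilde v_i^k=0$ for $k\le k_0$. Moreover, $F_i\le4\lambda\kappa$. By (D), $v_i$ decreases by at most $\kappa/8$ between any two iterates with indices in $[k_0,k_m+1]$.

The number $v_i^{k_i}-c_i$ depends continuously on $c_i$. It is zero for $c_i=0$, because $v_i$ then never moves. It is at least $\kappa/8>G_i$ for $c_i=-\kappa/4$. Hence we can choose $c_i\le0$ such that

$$v_i^{k_i}-c_i=G_i.$$

At $x^{k_i}$, we have $v_i+s_{i-1}\ge7\kappa/8$, so $F_i(x^{k_i})=G_i$. Consequently,

$$F_i(\tilde x^{k_i})\le\tilde v_i^{k_i}-c_i=(1-\beta_{k_i})G_i, \tag{3.6}$$

and

$$v_i^{k_i+1}\ge v_i^{k_i}+(h_{k_i}-\alpha_{k_i})G_i\ge-\frac\kappa8+\frac{149}{64}\kappa.$$

After a further decrease of at most $\kappa/8$, this still exceeds $2\kappa=\kappa_i$. Thus $(H_i)$ holds.

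*Step 4: the final residual.* Put $Y=3\Lambda S$. The assumption on $m$ gives

$$G_m\ge2^{m-15}S^{-3}\ge4Y.$$

By (D), $y$ decreases by at most $Y-3\Lambda$ between any two iterates. In particular, $y^k\ge-Y$ for all $k$.

Let $k=k_m$. We claim that $y^k\ge Y$ or $y^{k+1}\ge Y$. Suppose that $y^k<Y$. Since $v_m^k>c_m$, we have $F_y(x^k)=\min\{y^k,3\Lambda\}\ge-Y$. Hence $\tilde y^k\le(1+\beta_k)Y$. By (3.6),

$$F_y(\tilde x^k)\le3\Lambda-(\beta_k-1)G_m+(1+\beta_k)Y\le3\Lambda-\beta_kY.$$

Therefore $y^{k+1}\ge-Y-3\Lambda\alpha_k+h_kY\ge Y$, as claimed.

It follows that $y^N\ge3\Lambda$. With $t=(c_m-v_m^N)_+$, we have $|F_m(x^N)|\ge t$ and $F_y(x^N)\ge3\Lambda-t$. Hence $\|F(x^N)\|\ge3\Lambda/2$. ∎

A schedule that avoids this instability is slow on one fixed linear problem.

**Lemma 3.3.** *Let $N\ge3$, $\Lambda\ge1$ and $\ell=\log(N\Lambda)$. There are a skew-symmetric matrix $Z$ with $\|Z\|\le1$ and a unit vector $z^0$, depending only on $N$ and $\Lambda$, with the following property. For every nonnegative schedule in (3.5), at least one of two statements holds.*

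(i) *For $F(x)=Zx$ and $x^0=z^0$, one has $\|F(x^N)\|>cN^{-1/2}\ell^{-9/2}$.*

(ii) *For some monotone $3$-Lipschitz $F$ and some $x^0$ within distance $2$ of a zero of $F$, one has $\|F(x^N)\|>\Lambda$.*

*Proof.* Suppose that (ii) fails. Put

$$p_k(z)=1-\alpha_kz+h_kz^2,\qquad p=\prod_{k<N}p_k.$$

For the rotation $F(x)=i\omega x$ on $\mathbb C=\mathbb R^2$ with $x^0=1$, we have $\|F(x^N)\|=|\omega p(i\omega)|$. This is at most $\Lambda$ for $|\omega|\le1$. Lemma 2.2(i) yields

$$|p(z)|\le\frac{\Lambda e^{3N|z|}}{|z|}. \tag{3.7}$$

The coefficient of $z$ in $p$ is $-\sum\alpha_k$, and that of $z^2$ is at least $\sum h_k$. Cauchy's estimate on $|z|=1/N$ gives $S\le CN^3\Lambda$. Thus Lemma 3.2 can be used with some $m\le C\ell$.

We first count the large values of $\alpha_k$. The reciprocals of the zeros of $p_k$ sum to $\alpha_k$. Hence $p_k$ has a zero of modulus at most $2/t$ whenever $\alpha_k\ge t$. Jensen's formula on $|z|=2e/t$ and (3.7) give

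$$\#\{k:\alpha_k\ge t\}\le\ell+\frac{6eN}{t},\qquad1\le t\le N.$$

Integrating in $t$, we obtain

$$\sum_k\min\{\alpha_k,T\}\le CN\ell,\qquad1\le T\le N. \tag{3.8}$$

Next we count the large values of $h_k$. Split the indices greedily into consecutive nonempty blocks, extending each block as long as its sum of $\alpha_k$ stays at most $T$. Each block is a singleton or has sum at most $T$. Each block except the last, together with the next index, has sum greater than $T$. By (3.8), there are at most $CN\ell/T$ blocks.

Since (ii) fails, Lemma 3.2 shows that no block contains more than $m$ indices with $h_k\ge150T$. Therefore

$$\#\{k:h_k\ge150T\}\le\frac{CN\ell^2}{T},\qquad1\le T\le N.$$

Let $E=\{k:h_k\ge150N\}$. Taking $T=N$, and also integrating in $T$, we find an absolute constant $C_1\ge1$ with

$$|E|\le C_1\ell^2,\qquad\sum_{k\notin E}h_k\le C_1N\ell^3.$$

Put $\omega_0=(2C_1N\ell^3)^{-1/2}$. For $|\omega|\le\omega_0$,

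$$\prod_{k\notin E}|p_k(i\omega)|\ge\prod_{k\notin E}(1-h_k\omega^2)\ge\frac12.$$

Let $(Z,z^0)$ be the mixture, with equal weights, of the rotations with frequencies $\omega_0\cos(2\pi j/Q)$, where $1\le j\le Q=4N+3$. It does not depend on the schedule. Apply Lemma 2.2(ii) to

$$q(u)=u\prod_{k\in E}p_k(i\omega_0u),$$

which has degree at most $2|E|+1$ and satisfies $q'(0)=1$. We obtain

$$\|Zx^N\|^2\ge\frac{\omega_0^2}{8(2|E|+1)^3}\ge\frac{c}{N\ell^9}.$$

This proves (i). ∎

Combining Lemmas 3.1 and 3.3, we can now bound the performance of adaptive rules.

**Theorem 3.2.** *Let $N\ge3$ and $M>0$. Let $B$ regular rules on $\mathcal M_L$ choose the parameters of (3.1)-(3.2) in $[0,M]$. Then there is one problem in $\mathcal M_L$ on which each rule has a run with*

$$r(x^N)\ge\frac{c\,L}{\sqrt N\,(\log(NB))^{9/2}}. \tag{3.9}$$

*The constant $c$ is absolute. In particular, it does not depend on $M$, $\rho$, $\tau$ or the rules.*

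*Proof.* We apply Lemma 3.3 with $\Lambda=B$ and move its problems into the interior of the orthant. Let $(F,x^0,x^*)$ be one of them, and let $\mathbf 1$ be the vector of ones. Put

$$\hat F(x)=\frac L6F\big(2(x-\sigma\mathbf 1)\big),\qquad\hat x^0=\sigma\mathbf 1+\frac{x^0}{2},\qquad\hat x^*=\sigma\mathbf 1+\frac{x^*}{2}.$$

For large $\sigma$, this problem belongs to $\mathcal M_L$. Since $K=[0,M]^{3N}$ is compact, we may also assume that no projection is active for any schedule in $K$, and that $r(x^N)=\|\hat F(x^N)\|$.

In the variable $2(x-\sigma\mathbf 1)$, the scheme is then (3.5) with parameters

$$\frac L3\big((1-\rho)\beta_k,\ (1-\tau)a_k,\ (1-\tau)b_k\big).$$

Let $r(I,\theta)$ be the final residual. Let $I_0$ be the problem obtained from $(Z,z^0)$, and let $\zeta$ be the lower bound in Lemma 3.3(i). That lemma and compactness give finitely many problems $I_1,I_2,\dots$ such that the open sets

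$$U_0=\{\theta:r(I_0,\theta)>L\zeta/6\},\qquad U_i=\{\theta:r(I_i,\theta)>LB/6\}\quad(i\ge1)$$

cover $K$.

Apply Lemma 3.1 with $\delta=1/2$ and $\bar w_0\ge1/2$, so that $w_0\ge1/4$. If the run $\theta^l$ lies in $U_0$, then (2.1) gives

$$r(I_w,\theta^l)^2\ge\frac14\Big(\frac{L\zeta}6\Big)^2.$$

Otherwise, (2.1) and (3.3) give

$$r(I_w,\theta^l)^2\ge\frac1{2B}\Big(\frac{LB}{6}\Big)^2\ge\frac{L^2}{72}.$$

In both cases (3.9) follows. ∎

**Remark 3.2.** The exponent $1/2$ in (3.9) is sharp. The choice $\rho=\tau=a_k=0$ and $\beta_k=b_k=1/(2L)$ gives $r(x^N)\le CL/\sqrt N$ on $\mathcal M_L$; see [7].

**Remark 3.3.** For $\tau>0$, both theorems remain true if (3.1) is replaced by the exact LQP predictor

$$(1+\mu)\beta_kF_j(x^k)+\tilde x^k_j-x^k_j+\mu x_j^k\log\frac{\tilde x^k_j}{x^k_j}=0,\qquad j=1,\dots,n.$$

This equation is coordinatewise and positively homogeneous, so Remark 3.1 applies. As $\sigma\to\infty$ in the last proof, the difference between $\tilde x^k$ and $x^k-\beta_k\hat F(x^k)$ tends to zero uniformly on $K$. The same cover therefore works after its thresholds are halved.

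## 4. EXAMPLES

In this section, we apply the theorems to specific rules and show that regularity cannot simply be dropped.

**Example 4.1.** Consider the method (1.2)-(1.4) with arbitrary prescribed factors $\gamma_k>0$. This includes the value $3.35$ used in the experiments of [6].

Under (1.3), we have $0\le\varphi_k\le\langle x^k-\tilde x^k,d^k\rangle$ and $\|d^k\|\ge(1-\eta)\|x^k-\tilde x^k\|$. Hence the quotient $\varphi_k/\|d^k\|^2$ lies in $[0,1/(1-\eta)]$. Truncate it to this interval, and allow the whole interval when $d^k=0$. This makes the choice of $b_k$ regular. It does not change the iterates, since under (1.3) the equality $d^k=0$ occurs only at a solution.

The parameter $\beta_k$ may be increased until (1.3) becomes tight. Fix $0<\beta_{\min}\le\eta/((1+\mu)L)$ and any $\beta_{\max}\ge\beta_{\min}$. Let $\psi(\beta)$ be the left side of (1.3) minus its right side, and put

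$$\beta^-=\inf\{\beta:\psi(\beta)\ge0\},\qquad\beta^+=\inf\{\beta:\psi(\beta)>0\}.$$

The infima are taken in $[\beta_{\min},\beta_{\max}]$, with $\inf\emptyset=\beta_{\max}$. Then $\beta^-$ is lower semicontinuous, $\beta^+$ is upper semicontinuous, and every point of $[\beta^-,\beta^+]$ satisfies (1.3). Thus Theorem 3.2 applies with $B=1$.

Alternatively, suppose that $\beta_k$ starts from a fixed value, is halved whenever (1.3) fails, and is never increased. On $\mathcal M_L$, the number of halvings is bounded by some $q$, so at most $(N+1)^q$ sequences $(\beta_k)$ can occur. Each of them, together with (1.4), defines a regular rule. Theorem 3.2 with $B=(N+1)^q$ therefore covers this discontinuous line search as well.

**Example 4.2.** Consider gradient descent,

$$x^{k+1}=x^k-\theta_{k+1}\nabla f(x^k),$$

on the class $\mathcal G_L$ of convex functions with $L$-Lipschitz gradient and $\|x^0-x^*\|\le1$, in all dimensions. The mixture corresponds to $f_w(x)=\sum_iw_if_i(x_i/\sqrt{w_i})$. Hence $f(x^N)-f(x^*)$ is an error measure.

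Jeong and Hong [15] proved that there is an absolute constant $c_0>0$ such that, for every $N$ and every $\theta\in\mathbb R^N$, the supremum of this error over $\mathcal G_L$ is at least $c_0LN^{-\log_2(1+\sqrt2)}$.

**Corollary 4.1.** *Let the step lengths lie in arbitrary closed intervals, possibly unbounded. The best worst-case error of a regular rule on $\mathcal G_L$ equals that of the best prescribed schedule. In particular, every continuous rule has worst-case error at least $c_0LN^{-\log_2(1+\sqrt2)}$.*

*Proof.* Let $I_\circ\in\mathcal G_L$ be a quadratic problem with $N+1$ distinct positive eigenvalues. Choose its initial error to have a nonzero component along each eigenvector.

A bound on $\mathcal E(I_\circ,\theta)$ bounds the polynomial $\prod_j(1-\theta_jz)$ at $N+1$ points, and hence bounds its coefficients. It therefore bounds the roots $\theta_j$ of the reversed monic polynomial. So $\mathcal E(I_\circ,\cdot)$ has compact sublevel sets, and Theorem 3.1 applies. ∎

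The proof also works on the subclass consisting of $I_\circ$ and the mixtures that contain it. This subclass is closed under mixtures and has the same value $V$, since the weight of $I_\circ$ may be arbitrarily small. On it, none of the first $N$ gradients vanishes, and $f$ is strongly convex along each search line.

Exact line search and the Polyak step are therefore continuous there. So are the Barzilai-Borwein steps [4], with a fixed positive first step and later steps in $[1/L,\infty)$. The lower bound holds for these rules and for any rule that combines them continuously.

**Example 4.3.** Consider the scalar equations with

$$F_1(x)=[x]_0^2-1,\qquad F_2(x)=[x-2]_0^2-1,\qquad x^0=0,$$

and the class of their mixtures. Take one step $x^1=x^0-\theta F(x^0)$ with $\theta\in[1,3]$, and let the error be $\|F(x^1)\|^2$.

The errors on the two problems are $\min\{1,(\theta-1)^2\}$ and $\min\{1,(\theta-3)^2\}$. Hence $V=1$. The discontinuous rule that tries $\theta=1$ and $\theta=3$ and keeps the better point has error at most $1/2$ on every mixture. Thus (3.4) can fail without regularity, and the factor $1/B$ in Theorem 3.1 is sharp for $B=2$.

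## 5. THE CONCLUSION

In this paper, we showed that continuous adaptation of bounded step lengths cannot improve on the best prescribed schedule in the worst case. This holds for a fixed number of iterations and a class closed under mixtures. For the scheme (3.1)-(3.2) with bounded nonnegative parameters, no such rule improves the exponent $1/2$ on monotone Lipschitz NCPs. For gradient descent on smooth convex functions, no continuous rule improves the silver exponent.

These statements concern the worst case over all dimensions, and the optimal schedule may depend on $N$ and $L$. They leave room for adaptive rules to help on particular problems or when $L$ is unknown. We have not removed the logarithm in (3.9). Nor does that bound cover negative parameters or general discontinuous rules.
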